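\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OMP}{\mathrm{OMP}_{T_0}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A sharp recovery condition for almost all prior supports via orthogonal matching pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many prior supports can make orthogonal matching pursuit (OMP) fail. Suppose that OMP starts from $g$ true indices and $b$ wrong indices of a $k$-sparse signal. Ge and Chen proved that $\delta_{k+b+1}<1/\sqrt{k-g+1}$ is the sharp restricted isometry condition for recovery in $k-g$ iterations from every such prior. We find the sharp condition for almost all choices of the $g$ true indices, while the matrix, the signal and the fixed set of wrong indices remain arbitrary. The threshold is $1/\sqrt2$ when $k-g\ll\sqrt k$, and it is asymptotic to $\sqrt k/(k-g)$ when $k-g\gg\sqrt k$. If $k-g$ has order $k^\alpha$ with $0\leq\alpha<1$, the threshold is
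\[
\frac{1}{\sqrt{(k-g)^2/k+\lfloor 1/(1-\alpha)\rfloor+1+o(1)}}.
\]
These results follow from upper and lower bounds on the fraction of bad priors which do not depend on the size of the matrix. In the noisy case, we give a sufficient and a necessary condition on the minimum magnitude of the missed entries. We also show that a different threshold, $\sqrt2\,(k-g)^{-1/4}$, can arise when the wrong indices are chosen after the true ones.
\end{abstract}

\section{Introduction}

Compressive sensing seeks to reconstruct a sparse signal from a small number of linear measurements
\begin{equation}\label{model}
\bm y=\bm{Ax}+\bm v .
\end{equation}
Here $\bm A\in\R^{m\times n}$ is the sensing matrix, the signal $\bm x\in\R^n$ has support $T$ with $|T|=k$, and $\bm v$ is the noise. The only assumption that we make on $\bm A$ is the restricted isometry property (RIP) of Cand\`es and Tao \cite{CT}.

\begin{defi}
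The restricted isometry constant (RIC) $\delta_N$ of $\bm A$ is the least $\delta\geq0$ such that
$\big|\|\bm{Az}\|_2^2-\|\bm z\|_2^2\big|\leq\delta\|\bm z\|_2^2$
whenever $\bm z$ has at most $N$ nonzero entries.
\end{defi}

In many applications an estimate $T_0$ of $T$, called the prior support, is known in advance. We write $g=|T_0\cap T|$ and $b=|T_0\setminus T|$. One way to use $T_0$ is to lower the weights of its entries in $\ell_1$ minimization \cite{FMSY,VL}. Another is to start orthogonal matching pursuit (OMP) from $T_0$, which gives the $\OMP$ algorithm of Table~1. Herzet, Soussen, Idier and Gribonval \cite{HSIG} proved that $\OMP$ recovers $\bm x$ from $\bm{Ax}$ in $k-g$ iterations if the mutual coherence is less than $1/(2k-g+b-1)$. Karahanoglu and Erdogan \cite{KE} obtained the same conclusion from $\delta_{k+b+1}<1/(\sqrt{k-g}+1)$. Ge and Chen \cite{GC} improved the latter condition to
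\begin{equation}\label{GCcond}
\delta_{k+b+1}<\frac1{\sqrt{k-g+1}}
\end{equation}
and showed that it is sharp. For the standard OMP algorithm this is due to Mo \cite{M}; see also \cite{WZWTM}.

The counterexample in \cite{GC} is built around one prior. It has a wrong column which is correlated with exactly the $k-g$ columns that the prior misses. Among the $\binom kg$ possible choices of the true indices, this one fails and all the others succeed. It is therefore natural to ask how many priors can fail once \eqref{GCcond} is violated, and what the sharp condition is for a typical prior.

Earlier probabilistic results randomize other parts of the problem. Tropp and Gilbert \cite{TG} take the matrix at random. Tropp \cite{T2}, Schnass \cite{S}, and Ruetz and Schnass \cite{RS} take the support or the signs of the signal at random, and their conditions involve the coherence and $\log n$. To our knowledge, the question above has not been studied, and \eqref{GCcond} is the best available bound on $\delta_{k+b+1}$ even for a random prior.

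In this paper, we answer the question. Put $s=k-g$, and fix the matrix, the support and the wrong indices. We show that if $\delta_{k+b+1}\leq\delta$, then the fraction of priors from which $\OMP$ fails for some signal with support $T$ is at most
\begin{equation}\label{introbound}
Ck\Big(\frac sk\Big)^{\Delta},\qquad \Delta=\frac1{\delta^2}-1-\frac{s^2}{k},
\end{equation}
where $C$ is an absolute constant. If $\Delta\leq0$ or $\delta\geq1/\sqrt2$, then all priors can fail. If $\Delta$ stays in a compact subinterval of $(q-1,q)$ for an integer $q\geq2$, and $q\leq s=o(k)$, then the largest possible fraction has exact order $\min\{1,s^q/k^{q-1}\}$. This leads to the following sharp thresholds for $\delta_{k+b+1}$ as $k\to\infty$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c}
number of missed indices & all priors \cite{GC} & almost all priors\\ \hline
$s/\sqrt k\to0$ & $1/\sqrt{s+1}$ & $1/\sqrt2$\\
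$s/\sqrt k\to c\in(0,\infty)$ & $1/\sqrt{s+1}$ & $1/\sqrt{c^2+3}$\\
$s/\sqrt k\to\infty$ & $1/\sqrt{s+1}$ & $(1+o(1))\sqrt k/s$
\end{tabular}
\end{center}
Thus $o(\sqrt k)$ typical missed indices require no more of the RIC than a single missed index. The absence of $n$ from \eqref{introbound} comes from a consequence of the RIP: however wide the matrix is, only $O(k)$ wrong columns can be strongly correlated with a given support.

The paper is arranged as follows. Section \ref{s2} contains the notation and the lemmas. Section \ref{s3} proves the noiseless bounds and their sharpness, and Section \ref{s4} treats bounded noise. Section \ref{s5} discusses wrong indices which are allowed to depend on the true ones.

\section{Notations and preliminaries}\label{s2}

We mostly follow the notation of \cite{GC}. The transpose of $\bm A$ is $\bm A'$, its $j$-th column is $\bm A_j$, and $\|\bm A\|$ is its spectral norm. For $\Gamma\subseteq[n]=\{1,\dots,n\}$, the symbols $\bm x_\Gamma$ and $\bm A_\Gamma$ denote restriction to the entries and the columns in $\Gamma$, and $\bm 1_\Gamma$ is the indicator vector of $\Gamma$. We write $\bm A_\Gamma^\dagger$ for the pseudo-inverse, $\bm P_\Gamma=\bm A_\Gamma\bm A_\Gamma^\dagger$ and $\bm P_\Gamma^\perp=\bm I-\bm P_\Gamma$. The coordinate vectors are $\bm e_i$, and $|\bm u|$ is the vector of the moduli of the entries of $\bm u$.

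\begin{center}
Table 1: The $\OMP$ algorithm\\[4pt]
\begin{tabular}{ll}\hline
\textbf{Input} & $\bm y$, $\bm A$, $T_0$.\\
\textbf{Start} & $\Lambda_0=T_0$, \ $\bm r^{(0)}=\bm P^\perp_{T_0}\bm y$.\\
\textbf{Iteration $t$} & choose $j_t$ to maximize $|\langle\bm A_j,\bm r^{(t-1)}\rangle|$;\\
 & set $\Lambda_t=\Lambda_{t-1}\cup\{j_t\}$ and $\bm r^{(t)}=\bm P^\perp_{\Lambda_t}\bm y$.\\
\textbf{Output} & on stopping, $\hat{\bm x}_{\Lambda_t}=\bm A_{\Lambda_t}^\dagger\bm y$ and $\hat{\bm x}_{\Lambda_t^c}=\bm0$.\\ \hline
\end{tabular}
\end{center}

As in \cite{HSIG}, the algorithm \emph{succeeds} if its first $k-g$ selections lie in $T\setminus T_0$, and a tie with a wrong index counts as a failure. If $\bm v=\bm 0$ and $\delta_{k+b}<1$, success gives $\hat{\bm x}=\bm x$.

Throughout, $1\leq g<k$, $b\geq0$, $n>k+b$ and $0<\delta<1$. We set
\begin{gather*}
s=k-g,\qquad p=\frac sk,\qquad L=\max\Big\{2,\ln\frac1p\Big\},\qquad \rho=\frac{\delta}{\sqrt{1-\delta^2}},\\
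\Delta_\theta=\frac{\theta^2}{\rho^2}-\frac{s^2}k\quad(0<\theta\leq1),\qquad \Delta=\Delta_1=\frac1{\delta^2}-1-\frac{s^2}k .
\end{gather*}
Note that $e^{-L}\leq p$, $pL\leq2$ and $pL^2\leq4$. Fix $T$ and a set $B\subseteq T^c$ of $b$ wrong indices, and let $\Omega=T\cup B$. The priors are the sets
\[
T_0=\Omega\setminus S,\qquad S\subseteq T,\quad |S|=s .
\]
In probability statements, $S$ is uniformly distributed among these subsets.

\begin{defi}
A prior $T_0$ is \emph{bad} if $\OMP$ fails on $\bm y=\bm{Ax}$ for some $\bm x$ with support $T$. We denote by $\Phi=\Phi(k,g,b,\delta)$ the maximum of $\PP(\Omega\setminus S\text{ is bad})$ over all matrices $\bm A$, of any size, with $\delta_{k+b+1}\leq\delta$, and over all $T$ and $B$.
\end{defi}

The set $\Omega$ does not depend on $S$. Hence all the priors can be described by a single family of vectors. We put
\[
\bm u_j=(\bm A_\Omega^\dagger\bm A_j)_T\in\R^T\quad(j\notin\Omega),\qquad F(S)=\max_{j\notin\Omega}\|(\bm u_j)_S\|_1 .
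\]
The first lemma is the partial exact recovery condition of \cite{SGIH} and \cite[Theorem 1]{HSIG}, which extends that of Tropp \cite{T1}. We recall its proof for later use.

\begin{lem}\label{erc}
If $\bm A_\Omega$ has full column rank and $F(S)<1$, then $\Omega\setminus S$ is not bad.
\end{lem}

\begin{proof}
Suppose that $T_0\subseteq\Lambda_t\subsetneq\Omega$, and let $S_t=\Omega\setminus\Lambda_t\subseteq S$. If $\bm r$ lies in the range of $\bm A_\Omega$ and $\bm A_{\Lambda_t}'\bm r=\bm0$, then for $j\notin\Omega$
\begin{equation}\label{ercineq}
|\langle\bm A_j,\bm r\rangle|=|\langle\bm A_\Omega^\dagger\bm A_j,\bm A_\Omega'\bm r\rangle|\leq F(S)\,\|\bm A_{S_t}'\bm r\|_\infty .
\end{equation}
The residual $\bm r^{(t)}$ is such a vector, and it is nonzero because $\bm x_{S_t}\neq\bm0$. So $\bm A_{S_t}'\bm r^{(t)}\neq\bm0$ and $j_{t+1}\in S_t$. The lemma follows by induction.
\end{proof}

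Part (i) of the next lemma is a form of the estimate behind \cite{GC,M}. It gives $F(S)\leq\rho\sqrt s$, and hence the sufficiency of \eqref{GCcond}. Part (ii) shows that few columns come near this estimate.

\begin{lem}\label{count}
Suppose that $\delta_{k+b+1}\leq\delta$.
\begin{itemize}
\item[(i)] $\|\bm u_j\|_2\leq\rho$ for all $j\notin\Omega$.
\item[(ii)] If $\delta\leq1/\sqrt2$ and $1\leq\nu\leq k/48$, then at most $ke^{96\nu}$ indices $j\notin\Omega$ satisfy $\|\bm u_j\|_2^2\geq\rho^2/\nu$.
\end{itemize}
\end{lem}

\begin{proof}
Every principal submatrix of $\bm A'\bm A-\bm I$ of order $k+b+1$ has norm at most $\delta$. Thus
\begin{equation}\label{bil}
|\langle\bm{Az},\bm{Ah}\rangle-\langle\bm z,\bm h\rangle|\leq\delta\|\bm z\|_2\|\bm h\|_2
\quad\text{if }|\mathrm{supp}(\bm z)\cup\mathrm{supp}(\bm h)|\leq k+b+1 .
\end{equation}

(i) Extend $\bm A_\Omega^\dagger\bm A_j$ by zeros to $\bm z\in\R^n$, and let $\bm h=\bm z-\bm e_j$. Then $\bm{Ah}=-\bm P_\Omega^\perp\bm A_j$ is orthogonal to $\bm{Az}$. By \eqref{bil}, $\|\bm z\|_2^2\leq\delta\|\bm z\|_2(1+\|\bm z\|_2^2)^{1/2}$, that is, $\|\bm z\|_2\leq\rho$.

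(ii) Let $J\subseteq\Omega^c$ with $|J|\leq\lceil k/2\rceil$. Split $\Omega$ into two sets of size at most $\lceil(k+b)/2\rceil$. The union of either set with $J$ has at most $k+b+1$ elements, so \eqref{bil} gives $\|\bm A_\Omega'\bm A_J\|^2\leq2\delta^2$. Therefore
\[
\|\bm A_\Omega^\dagger\bm A_J\|^2\leq\frac{2\delta^2}{(1-\delta)^2}=2\rho^2\,\frac{1+\delta}{1-\delta}\leq12\rho^2,
\]
and $\sum_{j\in J}\langle\bm u_j,\bm z\rangle^2\leq12\rho^2\|\bm z\|_2^2$ for all $\bm z\in\R^T$. Consequently, for each $\bm z$, fewer than $k/2$ indices $j\notin\Omega$ satisfy
\begin{equation}\label{large}
\langle\bm u_j,\bm z\rangle^2>24\rho^2\|\bm z\|_2^2/k .
\end{equation}

Now let $\bm z$ be a standard Gaussian vector, and let $\|\bm u_j\|_2^2\geq\rho^2/\nu$. Write $\xi=\langle\bm u_j,\bm z\rangle/\|\bm u_j\|_2$ and $\|\bm z\|_2^2=\xi^2+Y$. Then $\xi$ is standard normal, $Y\geq0$ is independent of $\xi$, and $\EE Y=k-1$. If $\xi^2>96\nu$ and $Y\leq2k$, then
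\[
\frac{24\|\bm z\|_2^2}k\leq\frac{\xi^2}{2\nu}+48<\frac{\xi^2}{\nu},
\]
so \eqref{large} holds. By Markov's inequality and the bound $\PP(\xi^2>a)\geq e^{-a}$ for $a\geq4$, this happens with probability at least $\frac12e^{-96\nu}$. The probabilities of the events \eqref{large} add up to at most $k/2$, which proves (ii).
\end{proof}

We next estimate the fraction of priors that one column can spoil. We use the inequality of Kearns and Saul \cite{KS}, proved in \cite{BK}: for all $a\in\R$,
\begin{equation}\label{KSineq}
(1-p)e^{-pa}+pe^{(1-p)a}\leq\exp\Big(\frac{a^2}{4\kappa}\Big),\qquad \kappa=\frac{\ln((1-p)/p)}{1-2p},
\end{equation}
where $\kappa=2$ if $p=1/2$. One always has $\kappa\geq2$. For $p\leq e^{-2}$ one also has $(1-2p)\ln\frac1p\leq\ln\frac1p-4p\leq\ln\frac{1-p}p$. Hence $\kappa\geq L$.

\begin{lem}\label{tail}
Let $\bm0\neq\bm u\in\R^T$, $\theta>0$ and $0<D\leq\theta^2/\|\bm u\|_2^2-s^2/k$.
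\begin{itemize}
\item[(i)] $\PP(\|\bm u_S\|_1\geq\theta)\leq14e^{-LD}$.
\item[(ii)] If $D\geq q-1+\gamma$, where $q\geq1$ is an integer and $0<\gamma\leq1$, then
$\PP(\|\bm u_S\|_1\geq\theta)\leq2(4eq^2p/\gamma^2)^q$.
\end{itemize}
\end{lem}

\begin{proof}
Write $|\bm u|=a_1\bm1_T/\sqrt k+a_2\bm w$, where $a_1,a_2\geq0$, $\|\bm w\|_2=1$ and $\sum_iw_i=0$. Put $X=\sum_{i\in S}w_i$. By the Cauchy--Schwarz inequality,
\[
\|\bm u_S\|_1=\frac{a_1s}{\sqrt k}+a_2X\leq\|\bm u\|_2\Big(\frac{s^2}k+\max\{X,0\}^2\Big)^{1/2}.
\]
So it suffices to bound $\PP(X\geq\sqrt D)$. Since $X\leq\sqrt s$, we may assume $D\leq s$.

(i) Let $\lambda=2L\sqrt D$, so that $\lambda^2\leq4L^2pk\leq16k$. For $i\in T$, let $\xi_i$ and $\zeta_i$ be independent Bernoulli variables with means $p$ and $p_i=pe^{\lambda w_i}/(1-p+pe^{\lambda w_i})$, respectively. Conditioned on $\sum_i\xi_i=s$, the vector $(\xi_i)$ is distributed as $\bm1_S$. As $\sum_iw_i=0$, we obtain
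\begin{equation}\label{tilt}
\EE e^{\lambda X}=\frac{\PP(\sum_i\zeta_i=s)}{\PP(\sum_i\xi_i=s)}\prod_{i\in T}\EE e^{\lambda w_i(\xi_i-p)} .
\end{equation}
By \eqref{KSineq}, the product is at most $e^{\lambda^2/(4L)}$. The denominator equals $\binom ksp^s(1-p)^{k-s}$, which is at least $(8kp(1-p))^{-1/2}$ by \cite[Chapter 10, Lemma 7]{MS}. For the numerator, Jensen's inequality and $\|\bm w\|_1\leq\sqrt k$ give
\[
V:=\sum_ip_i(1-p_i)\geq p(1-p)\sum_ie^{-\lambda|w_i|}\geq kp(1-p)e^{-\lambda/\sqrt k}\geq e^{-4}kp(1-p).
\]
The characteristic function of $\zeta_i$ at $\phi$ has squared modulus $1-4p_i(1-p_i)\sin^2(\phi/2)$. By Fourier inversion,
\[
\PP\Big(\sum_i\zeta_i=s\Big)\leq\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2V\phi^2/\pi^2}\,d\phi\leq\sqrt{\frac{\pi}{8V}} .
\]
So the quotient in \eqref{tilt} is at most $e^2\sqrt\pi<14$. Markov's inequality yields
\[
\PP(X\geq\sqrt D)\leq14e^{\lambda^2/(4L)-\lambda\sqrt D}=14e^{-LD}.
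\]

(ii) Let $\tau=\gamma/(2q^{3/2})$, so that $\sqrt D-\sqrt{q-1}\geq q\tau$. The asserted bound equals $2(ep/(q\tau^2))^q$, so we may assume $q\tau^2>p$. The set $H=\{i:w_i>\tau\}$ has at most $\tau^{-2}$ elements. Hence
\[
\PP(|S\cap H|\geq q)\leq\binom{|H|}qp^q\leq\Big(\frac{ep}{q\tau^2}\Big)^q .
\]
Let $\bar w_i=0$ on $H$ and $\bar w_i=w_i$ elsewhere, and put $\bar X=\sum_{i\in S}\bar w_i$. If $|S\cap H|\leq q-1$, then $X-\bar X\leq\sqrt{q-1}$, so $X\geq\sqrt D$ forces $\bar X\geq q\tau$. We bound this last event by the method of Bennett and Hoeffding \cite{Be,H}. For $\lambda>0$, Maclaurin's inequality gives
\[
\EE e^{\lambda\bar X}\leq\Big(\frac1k\sum_ie^{\lambda\bar w_i}\Big)^s\leq\exp\Big(p\sum_i(e^{\lambda\bar w_i}-1)\Big)\leq\exp\Big(\frac{pe^{\lambda\tau}}{\tau^2}\Big).
\]
The last step uses $\sum_i\bar w_i\leq0$, $\sum_i\bar w_i^2\leq1$, $\bar w_i\leq\tau$, and the fact that $(e^a-1-a)/a^2$ is increasing on $\R$. Choosing $e^{\lambda\tau}=q\tau^2/p$, we get $\PP(\bar X\geq q\tau)\leq(ep/(q\tau^2))^q$.
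\end{proof}

Combining the last two lemmas gives our main estimate.

\begin{lem}\label{main}
Suppose that $\delta_{k+b+1}\leq\delta$ and $0<\theta\leq1$. Then
\begin{equation}\label{main1}
\PP(F(S)\geq\theta)\leq\min\{14n,Ck\}\,e^{-L\Delta_\theta},
\end{equation}
where $C$ is an absolute constant. If $\Delta_\theta\geq q-1+\gamma$, where $q\geq2$ is an integer and $0<\gamma\leq1$, then also
\begin{equation}\label{main2}
\PP(F(S)\geq\theta)\leq C_{q,\gamma}\,kp^q ,
\end{equation}
where $C_{q,\gamma}$ depends only on $q$ and $\gamma$.
\end{lem}

\begin{proof}
Put $D=\Delta_\theta$. The bound $14ne^{-LD}$ is trivial if $D\leq0$. Otherwise it follows from Lemmas \ref{count}(i) and \ref{tail}(i) and the union bound.

Take $C=e^{200}$. Since $ke^{-L}\geq e^{-2}$, we have $Cke^{-LD}\geq1$ if $D<1$ or $LD<192$. Under the hypothesis of \eqref{main2}, we have $D\geq1$ and $q\leq2D$, so that
\begin{equation}\label{pq}
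e^{-2LD}\leq p^q .
\end{equation}
Thus \eqref{main2} is also trivial if $LD<192$, provided $C_{q,\gamma}\geq e^{384}$. We may therefore assume $D\geq1$ and $LD\geq192$. In particular, $\rho<1$ and $\delta<1/\sqrt2$.

An index $j$ can satisfy $\|(\bm u_j)_S\|_1\geq\theta$ only if $s\|\bm u_j\|_2^2\geq\theta^2$. For such an index, put $\nu_j=\rho^2/\|\bm u_j\|_2^2$. Then
\[
1\leq\nu_j\leq\frac{s\rho^2}{\theta^2}\leq\frac sD=\frac{kpL}{LD}\leq\frac k{96}.
\]
For $i=1,2,\dots$, let $J_i$ consist of those of these indices with $i\leq\nu_j<i+1$. If $J_i\neq\emptyset$, then $i+1\leq k/48$, so $|J_i|\leq ke^{96(i+1)}$ by Lemma \ref{count}(ii). For $j\in J_i$,
\[
\frac{\theta^2}{\|\bm u_j\|_2^2}-\frac{s^2}k=\nu_j\Big(D+\frac{s^2}k\Big)-\frac{s^2}k\geq iD .
\]
By Lemma \ref{tail}(i), for every $i_0\geq1$,
\begin{align*}
\sum_{i\geq i_0}\sum_{j\in J_i}\PP(\|(\bm u_j)_S\|_1\geq\theta)
&\leq14ke^{96}\sum_{i\geq i_0}e^{i(96-LD)}\\
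&\leq28ke^{96(i_0+1)}e^{-i_0LD}.
\end{align*}
Taking $i_0=1$ proves \eqref{main1}. For \eqref{main2}, we apply Lemma \ref{tail}(ii) on $J_1$, and use $i_0=2$ and \eqref{pq} for the other indices. This gives
\[
\PP(F(S)\geq\theta)\leq\big(2e^{192}(4eq^2/\gamma^2)^q+28e^{288}\big)kp^q .\qedhere
\]
\end{proof}

All our counterexamples have the following form. Up to the order of the columns, the example of \cite{GC} is the case in which $\bm W$ has the single nonzero column $\bm1_S/\sqrt s$.

\begin{lem}\label{matrix}
Suppose that every submatrix formed by at most $N$ columns of $\bm W$ has norm at most $1$. Then
\begin{equation}\label{AW}
\bm A=\begin{pmatrix}\sqrt{1-\delta^2}\,\bm I&\delta\bm W\\ \bm0&\bm I\end{pmatrix}
\end{equation}
satisfies $\delta_N\leq\delta$.
\end{lem}

\begin{proof}
Let $\bm z=(\bm z_1,\bm z_2)$ be $N$-sparse and $\bm h=\bm{Wz}_2$. Then $\|\bm h\|_2\leq\|\bm z_2\|_2$ and
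\[
\|\bm{Az}\|_2^2-\|\bm z\|_2^2=\delta\Big(-\delta\|\bm z_1\|_2^2+2\sqrt{1-\delta^2}\,\langle\bm z_1,\bm h\rangle+\delta\|\bm h\|_2^2\Big).
\]
The quadratic form in parentheses has eigenvalues $\pm1$. So its modulus is at most $\|\bm z_1\|_2^2+\|\bm h\|_2^2\leq\|\bm z\|_2^2$.
\end{proof}

\section{An optimal recovery condition for almost all priors in the noiseless case}\label{s3}

Theorem \ref{upper} bounds the fraction of bad priors, and Theorem \ref{lower} shows that the bounds are sharp. The thresholds are deduced in Theorem \ref{threshold}.

\begin{thm}\label{upper}
Suppose that $\bm A$ satisfies $\delta_{k+b+1}\leq\delta$, and let $T$ and $B$ be given. Except for a fraction at most
\[
\min\{14n,Ck\}\,e^{-L\Delta}
\]
of the priors $T_0$, the $\OMP$ algorithm recovers every $\bm x$ with support $T$ from $\bm{Ax}$ in $k-g$ iterations. If $q\geq2$ is an integer, $0<\gamma\leq1$ and
\[
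\delta\leq\frac1{\sqrt{(k-g)^2/k+q+\gamma}},
\]
then the exceptional fraction is also at most $C_{q,\gamma}(k-g)^q/k^{q-1}$.
\end{thm}

\begin{proof}
By Lemma \ref{erc}, a bad prior has $F(S)\geq1$. The last hypothesis says that $\Delta\geq q-1+\gamma$. So both statements follow from Lemma \ref{main} with $\theta=1$.
\end{proof}

\begin{rem}
Our value of $C$ is very large and has not been optimized. For concrete sizes one should use the factor $14n$. For example, let $k=10^4$, $g=9000$ and $n\leq10^8$. If $\delta_{k+b+1}\leq1/\sqrt{113}$, then at most $0.14\%$ of the priors are bad, whereas \eqref{GCcond} requires $\delta_{k+b+1}<1/\sqrt{1001}$.
\end{rem}

\begin{thm}\label{lower}
The following statements hold for every $b\geq0$.
\begin{itemize}
\item[(i)] If $\Delta\leq0$ or $\delta\geq1/\sqrt2$, then $\Phi=1$.
\item[(ii)] If $q$ is an integer with $1\leq q\leq s$ and $\Delta\leq q(1-p)^2k/(k-q)$, then $\Phi\geq\binom sq/\binom kq\geq(p/e)^q$.
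\item[(iii)] For every integer $q\geq1$ and every $0<\gamma\leq1$, there are $c,p_0>0$ such that $\Delta\leq q-\gamma$ and $q\leq s\leq p_0k$ imply
\[
\Phi\geq(1-p)^2\,\frac{ckp^q}{1+ckp^q}.
\]
\end{itemize}
In (i) and (ii), all the failures occur for the single signal $\bm x=\bm1_T$.
\end{thm}

\begin{proof}
Let $\bm w_1,\dots,\bm w_M\in\R^k$ be orthonormal, and let $\bm W$ consist of these columns followed by $b$ zero columns. Define $\bm A$ by \eqref{AW}, let $T=[k]$, and let $B$ index the last $b$ columns. By Lemma \ref{matrix}, $\delta_{k+b+1}\leq\delta$.

Fix $j\leq M$. For $i\in T$, take $x_i=1$ if $(\bm w_j)_i\geq0$ and $x_i=-1$ otherwise. The columns of $\bm A_\Omega$ are multiples of coordinate vectors. So $\bm r^{(0)}$ equals $\sqrt{1-\delta^2}\,\bm x_S$ on $S$ and vanishes elsewhere, and
\begin{equation}\label{corr}
|\langle\bm A_i,\bm r^{(0)}\rangle|=1-\delta^2\quad(i\in S),\qquad
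\langle\bm A_{k+j},\bm r^{(0)}\rangle=(1-\delta^2)\,\rho\,\|(\bm w_j)_S\|_1 .
\end{equation}
Hence $\Omega\setminus S$ is bad as soon as
\begin{equation}\label{badcond}
\|(\bm w_j)_S\|_1^2\geq\rho^{-2}=\frac{s^2}k+\Delta\quad\text{for some }j .
\end{equation}

(i) If $\Delta\leq0$, take $M=1$ and $\bm w_1=\bm1_T/\sqrt k$. If $\delta\geq1/\sqrt2$, then $\rho\geq1$, and we take $M=k$ and $\bm w_j=\bm e_j$. In both cases \eqref{badcond} holds for every $S$.

(ii) Put $\bar p=(s-q)/(k-q)\leq p$. For $Q\subseteq T$ with $|Q|=q$, let $\bm h_Q=\bm1_Q+\bar p\,\bm1_{T\setminus Q}$. This is the conditional mean of $\bm1_S$ given $Q\subseteq S$. Its norm $\lambda$ satisfies
\begin{equation}\label{lambda}
\lambda^2=q+\frac{(s-q)^2}{k-q}=\frac{s^2}k+\frac{q(1-p)^2k}{k-q},
\end{equation}
and $\|(\bm h_Q)_S\|_1=\lambda^2$ whenever $Q\subseteq S$. With $M=1$ and $\bm w_1=\bm h_Q/\lambda$, condition \eqref{badcond} holds for all $S\supseteq Q$. The probability of this event is $\binom sq/\binom kq\geq(s/q)^q/(ek/q)^q=(p/e)^q$.

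(iii) We use a number of order $k$ of the vectors $\bm h_Q$, after changing signs to make them nearly orthogonal. Let
\[
\eta=\frac\gamma8,\qquad M=\Big\lfloor\frac{\eta^2k}{25q^2}\Big\rfloor ,\qquad p_0\leq\frac{\gamma}{4q}.
\]
Since $k\geq1/p_0$, we can make $k$ as large as needed by decreasing $p_0$.

A theorem of de Launey, stated in \cite[Theorem 1.1]{dLG}, provides $(\frac13-o(1))\ell$ pairwise orthogonal vectors in $\{\pm1\}^\ell$ as $\ell\to\infty$ through multiples of $4$. Take $\ell=4\lfloor k/4\rfloor$ and append at most three entries equal to $1$. We obtain $\bm\sigma_1,\dots,\bm\sigma_M\in\{\pm1\}^k$ with $|\langle\bm\sigma_j,\bm\sigma_l\rangle|\leq3$ for $j\neq l$.

Choose disjoint sets $Q_1,\dots,Q_M\subseteq T$ of size $q$. Let $\bm h_j=\bm h_{Q_j}$, and let $\bm z_j$ be the entrywise product of $\bm\sigma_j$ and $\bm h_j$. Then
\[
\|\bm z_j\|_2=\lambda\geq\max\{1,p\sqrt k\},\qquad
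|\langle\bm z_j,\bm z_l\rangle|\leq3\bar p^2+2q\bar p\leq5qp\quad(j\neq l).
\]
Let $\bm Z=(\bm z_1,\dots,\bm z_M)$ and $\bm H=(\bm Z'\bm Z)^{1/2}$. By the polar decomposition, $\bm Z=(\bm w_1,\dots,\bm w_M)\bm H$ for some orthonormal vectors $\bm w_j$, and we use these to define $\bm A$. They satisfy
\begin{align*}
\|\bm z_j-\lambda\bm w_j\|_2&=\|(\bm H-\lambda\bm I)\bm e_j\|_2
=\|(\bm H+\lambda\bm I)^{-1}(\bm Z'\bm Z-\lambda^2\bm I)\bm e_j\|_2\\
&\leq\frac{5qp\sqrt M}{\lambda}\leq\eta .
\end{align*}
Thus $\bm f_j=\lambda|\bm w_j|-\bm h_j$ has norm at most $\eta$. Since $\|\bm h_j+\bm f_j\|_2=\|\bm h_j\|_2$, we have $\langle\bm h_j,\bm f_j\rangle=-\frac12\|\bm f_j\|_2^2\geq-\eta$.

Condition on $Q_j\subseteq S$. Then
\[
\lambda\|(\bm w_j)_S\|_1=\lambda^2+\langle\bm1_S,\bm f_j\rangle ,
\]
and the last term has mean $\langle\bm h_j,\bm f_j\rangle$. Its variance is zero if $s=q$. If $s>q$, the variance formula for sampling without replacement bounds it by $\bar p\,\frac{k-s}{k-q-1}\|\bm f_j\|_2^2\leq p\eta^2$. By Chebyshev's inequality, $\langle\bm1_S,\bm f_j\rangle\geq-2\eta$ with conditional probability at least $1-p$. In that case \eqref{lambda} gives
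\[
\|(\bm w_j)_S\|_1^2\geq\lambda^2-4\eta\geq\frac{s^2}k+q(1-2p)-\frac\gamma2\geq\frac{s^2}k+q-\gamma ,
\]
so \eqref{badcond} holds.

Let $R$ be the number of $j$ with $Q_j\subseteq S$ and $\langle\bm1_S,\bm f_j\rangle\geq-2\eta$, and put $\omega=M\binom sq/\binom kq$. We have shown that $\EE R\geq(1-p)\omega$. For $j\neq l$ we have $\PP(Q_j\cup Q_l\subseteq S)\leq\PP(Q_j\subseteq S)^2$, so $\EE R^2\leq\omega+\omega^2$. Therefore
\[
\Phi\geq\PP(R>0)\geq\frac{(\EE R)^2}{\EE R^2}\geq(1-p)^2\frac{\omega}{1+\omega}.
\]
Finally, $\omega\geq M(p/e)^q\geq ckp^q$ with $c=\eta^2/(50q^2e^q)$.
\end{proof}

\begin{rem}
Fix $q\geq2$ and $\gamma$. If $q-1+\gamma\leq\Delta\leq q-\gamma$ and $q\leq s\leq p_0k$, then Theorems \ref{upper} and \ref{lower}(iii) determine $\Phi$ up to constant factors:
\[
\Phi\asymp\min\{1,s^q/k^{q-1}\}.
\]
The exponent in Theorem \ref{upper} is also correct for large $\Delta$. Suppose that $\delta\geq1/\sqrt{s+1}$, $p\to0$ and $L\Delta/\ln k\to\infty$. Then Theorem \ref{lower}(ii) applies with $q=\min\{s,\lceil\Delta/(1-p)^2\rceil\}$, and we obtain $\ln\Phi=-(1+o(1))L\Delta$. The case $q=s$ of that statement is the counterexample of \cite{GC}.
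\end{rem}

\begin{thm}\label{threshold}
Let $k\to\infty$, let $b$ depend on $k$ in any way, and fix $0<\gamma<1$.
\begin{itemize}
\item[(i)] Suppose that $s/\sqrt k\to0$. Then $\Phi=O(s^2/k)$ for each fixed $\delta<1/\sqrt2$, and $\Phi=1$ for $\delta\geq1/\sqrt2$.
\item[(ii)] Suppose that $s/\sqrt k\to\infty$. Then $\Phi\to0$ for $\delta\leq(1-\gamma)\sqrt k/s$, and $\Phi=1$ for $\delta\geq\sqrt k/s$.
\item[(iii)] Suppose that $s/k^\alpha$ stays between two positive constants, where $0\leq\alpha<1$, and let $d=\lfloor1/(1-\alpha)\rfloor$. Then
\begin{align*}
\Phi\to0\quad&\text{if}\quad\delta\leq(s^2/k+d+1+\gamma)^{-1/2},\\
\liminf\Phi>0\quad&\text{if}\quad\delta\geq(s^2/k+d+1-\gamma)^{-1/2}.
\end{align*}
In the second case, $\Phi\to1$ if $1/(1-\alpha)$ is not an integer.
\end{itemize}
\end{thm}

\begin{proof}
Both assertions that $\Phi=1$ follow from Theorem \ref{lower}(i).

(i) Here $\Delta\to\delta^{-2}-1>1$, so Theorem \ref{upper} applies with $q=2$.

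(ii) Here $\Delta\geq2\gamma s^2/k-1\to\infty$. If $s\leq k^{3/4}$, then $L\geq\frac14\ln k$. If $s>k^{3/4}$, then $\Delta\geq2\gamma\sqrt k-1$. Hence $ke^{-L\Delta}\to0$.

(iii) The quantity $kp^q$ has order $k^{1-q(1-\alpha)}$. For $q=d+1$ it tends to $0$, and we apply Theorem \ref{upper}. For $q=d$ it is bounded away from $0$, and it tends to infinity if $1/(1-\alpha)$ is not an integer. Since $p\to0$ and $s\geq d$ for large $k$, Theorem \ref{lower}(iii) gives the remaining assertions.
\end{proof}

\begin{rem}
The thresholds in (i) and (ii) are sharp even for one signal fixed before the prior is drawn. The lower bound in (iii) uses a signal whose signs depend on the prior. It proves sharpness for the recovery of all signals with support $T$, and we do not claim that the term $d$ is necessary for one fixed signal.
\end{rem}

\section{Recovery of the remainder support $T\setminus T_0$ for almost all priors in the noisy case}\label{s4}

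In this section $\|\bm v\|_2\leq\varepsilon$ in \eqref{model}. The conditions on $\min_{i\in T\setminus T_0}|x_i|$ in \cite{GC} contain the denominator $1-\sqrt{s+1}\,\delta_{k+b+1}$. We show that for almost all priors, outside the range $s\asymp\sqrt k$, its role is played by $1-\theta_*$, where
\[
\theta_*=\rho\max\{1,s/\sqrt k\}.
\]

\subsection{A sufficient condition}

The proof of the next theorem passes from an exact recovery condition to a noisy one, in the manner of Cai and Wang \cite{CW}. The stopping rule and the error bound are those of \cite{GC}.

\begin{thm}\label{noisy}
Suppose that $\delta_{k+b+1}\leq\delta$ and $0<\theta<1$. The following holds for all priors outside a set whose probability satisfies the bounds of Lemma \ref{main}. For every $\bm v$ with $\|\bm v\|_2\leq\varepsilon$ and every $\bm x$ with support $T$ and
\begin{equation}\label{mag}
\min_{i\in T\setminus T_0}|x_i|>\frac{2\varepsilon}{(1-\delta)(1-\theta)},
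\end{equation}
the $\OMP$ algorithm with the stopping rule $\|\bm r^{(t)}\|_2\leq\varepsilon$ selects exactly the indices of $T\setminus T_0$, and $\|\bm x-\hat{\bm x}\|_2\leq\varepsilon/\sqrt{1-\delta}$.
\end{thm}

\begin{proof}
It suffices to treat a prior with $F(S)<\theta$. Let $\mu$ be the left side of \eqref{mag}. Suppose that $T_0\subseteq\Lambda_t\subsetneq\Omega$, and put $S_t=\Omega\setminus\Lambda_t$ and $\tilde{\bm A}=\bm P_{\Lambda_t}^\perp\bm A_{S_t}$. Each vector $\tilde{\bm A}\bm z$ has the form $\bm A_{S_t}\bm z+\bm A_{\Lambda_t}\bm h$. So, by the RIP, the singular values of $\tilde{\bm A}$ are at least $\sqrt{1-\delta}$. Write
\[
\bm r^{(t)}=\bm r+\bm P_\Omega^\perp\bm v,\qquad \bm r=\tilde{\bm A}\bm x_{S_t}+\bm P_{\Lambda_t}^\perp\bm P_\Omega\bm v .
\]
The vector $\bm r$ lies in the range of $\tilde{\bm A}$ and is orthogonal to $\bm P_\Omega^\perp\bm v$. Hence
\[
\|\bm r^{(t)}\|_2\geq\|\bm r\|_2\geq\sqrt{|S_t|}\,\big(\sqrt{1-\delta}\,\mu-\varepsilon\big)>\varepsilon ,
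\]
and the algorithm does not stop. Moreover $\bm A_{S_t}'\bm r^{(t)}=\bm A_{S_t}'\bm r=\tilde{\bm A}'\bm r$, so
\[
a:=\|\bm A_{S_t}'\bm r^{(t)}\|_\infty\geq\frac{\sqrt{1-\delta}\,\|\bm r\|_2}{\sqrt{|S_t|}}\geq(1-\delta)\mu-\sqrt{1-\delta}\,\varepsilon .
\]
By \eqref{mag}, $(1-\theta)a>(2-\sqrt{1-\delta})\varepsilon\geq\sqrt{1+\delta}\,\varepsilon$. For $j\notin\Omega$, inequality \eqref{ercineq} now gives
\[
|\langle\bm A_j,\bm r^{(t)}\rangle|\leq\theta a+\sqrt{1+\delta}\,\varepsilon<a .
\]
Thus $j_{t+1}\in S_t$, and by induction $\Lambda_s=\Omega$. Then $\bm r^{(s)}=\bm P_\Omega^\perp\bm v$, so the algorithm stops, and $\|\hat{\bm x}-\bm x\|_2=\|\bm A_\Omega^\dagger\bm v\|_2\leq\varepsilon/\sqrt{1-\delta}$.
\end{proof}

\subsection{A necessary condition}

\begin{thm}\label{noisylower}
Let $\theta_*<1$ and $\varepsilon>0$. There are a matrix with $\delta_{k+b+1}\leq\delta$ and sets $T$ and $B$ such that, for the signal
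\[
\bm x=\mu\bm1_T,\qquad \mu=\frac{\varepsilon}{(1-\delta^2)(1-\theta_*)},
\]
and for every prior, some $\bm v$ with $\|\bm v\|_2=\varepsilon$ makes $\OMP$ fail in the first iteration.
\end{thm}

\begin{proof}
Use the first matrix from the proof of Theorem \ref{lower}(i) if $s\geq\sqrt k$, and the second one otherwise. For every $S$ there is then a $j$ with $\rho\|(\bm w_j)_S\|_1=\theta_*$. Let $\bm v=\varepsilon\bm e_{k+j}$, which is orthogonal to the columns of $\bm A_\Omega$. As in \eqref{corr}, the correlation of $\bm r^{(0)}$ with $\bm A_i$ is $(1-\delta^2)\mu$ for $i\in S$. Its correlation with $\bm A_{k+j}$ is $(1-\delta^2)\theta_*\mu+\varepsilon$, which is the same number.
\end{proof}

\begin{rem}
Suppose that $\theta_*$ stays bounded away from $1$ and that $s/\sqrt k$ tends to $0$ or to $\infty$. Take $\theta=(1+\gamma)\theta_*$ with a small fixed $\gamma>0$. As in Theorem \ref{threshold}(i) and (ii), the exceptional probability in Theorem \ref{noisy} tends to $0$. So the sufficient and the necessary magnitudes differ by a factor arbitrarily close to $2(1+\delta)$.
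\end{rem}

\section{Discussion}\label{s5}

In \eqref{GCcond} and in all the results above, the number $b$ affects only the order of the RIC. We have assumed that $B$ is fixed before $S$ is drawn, which also covers a random $B$ independent of $S$. We now examine what happens when $B$ may depend on $S$.

Let $\Phi^*$ be the maximum, over all $T$ and all $\bm A$ with $\delta_{k+b+1}\leq\delta$, of the probability that $(T\setminus S)\cup B$ is bad for \emph{some} $B\subseteq T^c$ with $|B|=b$. Clearly $\Phi^*\geq\Phi$.

\begin{thm}\label{adaptive}
\begin{itemize}
\item[(i)] If $\displaystyle\theta:=1-\frac{\sqrt s\,\delta^2(1+2\rho)}{2(1-\delta)^2}>0$, then $\Phi^*\leq Cke^{-L\Delta_\theta}$.
\item[(ii)] If $\delta^2b(\sqrt s-1)\geq2(k+b+1)$, then $\Phi^*=1$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Fix $B$ and $j\notin T\cup B$. Put $\Gamma=T\cup\{j\}$, $\bm u=(\bm A_{T\cup B}^\dagger\bm A_j)_T$ and $\bm u^0=\bm A_T^\dagger\bm A_j$. By \eqref{bil}, $\|\bm A_B'\bm A_\Gamma\|\leq\delta$. So the eigenvalues of $\bm K=\bm A_\Gamma'\bm P_B\bm A_\Gamma$ lie in $[0,\beta]$, where $\beta=\delta^2/(1-\delta)$. In particular,
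\[
\|(\bm{Ke}_j)_T\|_2=\big\|\big((\bm K-\tfrac\beta2\bm I)\bm e_j\big)_T\big\|_2\leq\tfrac\beta2 .
\]
Let $\bm h=(\bm u,-1)\in\R^\Gamma$. The vector $\bm P_B^\perp\bm A_\Gamma\bm h=-\bm P_{T\cup B}^\perp\bm A_j$ is orthogonal to the columns of $\bm A_T$. Hence
\[
\bm A_T'\bm A_T(\bm u-\bm u^0)=\bm A_T'\bm A_\Gamma\bm h=(\bm{Kh})_T .
\]
Since $\|\bm u\|_2\leq\rho$ by Lemma \ref{count}(i), we get
\[
\|\bm u-\bm u^0\|_2\leq\frac{\beta(\rho+\frac12)}{1-\delta}=\frac{1-\theta}{\sqrt s},
\qquad\text{and so}\qquad \|\bm u_S\|_1\leq\|\bm u^0_S\|_1+1-\theta .
\]
By Lemma \ref{erc}, no choice of $B$ gives a bad prior if $\max_{j\notin T}\|(\bm A_T^\dagger\bm A_j)_S\|_1<\theta$. It remains to apply Lemma \ref{main} with the empty set of wrong indices.

(ii) Let $N=k+b+1$ and $T=[k]$. For each $S$, define the unit vector $\bm f_S=(\bm e_{k+1}+\bm1_S/\sqrt s)/\sqrt2\in\R^{k+1}$. Let $\bm W$ have $b$ columns equal to $\bm f_S/\sqrt N$ for each $S$. Any $N$ columns of $\bm W$ form a matrix of Frobenius norm at most $1$, so the matrix \eqref{AW} has $\delta_N\leq\delta$.

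Given $S$, let $B$ index the $b$ columns of $\bm A$ that belong to $S$, and take $\bm x=\bm1_T$. These columns are orthogonal to those of $\bm A_{T\setminus S}$, so $\bm r^{(0)}=\sqrt{1-\delta^2}\,\bm P_B^\perp\bm1_S$. With $\bm1$ the all-ones vector in $\R^b$, we have
\[
\bm A_B'\bm A_B=\bm I+\frac{\delta^2}N\bm1\bm1',\qquad \bm A_B'\bm1_S=\delta\sqrt{\frac s{2N}}\,\bm1 .
\]
It follows that the first $k+1$ entries of $\bm P_B\bm1_S$ form the vector $\frac\tau2(\bm1_S+\sqrt s\,\bm e_{k+1})$, where $\tau=\delta^2b/(N+\delta^2b)$. Therefore
\[
|\langle\bm A_i,\bm r^{(0)}\rangle|=(1-\delta^2)\Big(1-\frac\tau2\Big)\quad(i\in S),\qquad
|\langle\bm A_{k+1},\bm r^{(0)}\rangle|=(1-\delta^2)\frac{\tau\sqrt s}2 .
\]
The first iteration fails if $\tau(\sqrt s+1)\geq2$, and this is equivalent to the hypothesis.
\end{proof}

Theorem \ref{adaptive} gives sharp thresholds in two ranges. Suppose first that $s/k^{2/3}\to\infty$. For $\delta=(1-\gamma)\sqrt k/s$ we have $\theta\to1$, and hence $\Phi^*\to0$. So the threshold remains $(1+o(1))\sqrt k/s$, however the wrong indices are chosen.

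Suppose next that $s\to\infty$ and $s/k^{2/3}\to0$. For $\delta=(1-\gamma)\sqrt2\,s^{-1/4}$, the number $\theta$ has a positive limit, $\Delta_\theta\to\infty$, and $L\geq\frac13\ln k$ for large $k$. Hence $\Phi^*\to0$ for every $b$. If also $b/k\to\infty$, then part (ii) gives $\Phi^*=1$ for $\delta=(1+\gamma)\sqrt2\,s^{-1/4}$ and large $k$. The sharp threshold is then
\[
(1+o(1))\,\frac{\sqrt2}{(k-g)^{1/4}} .
\]
Thus wrong indices which are adapted to the missed ones can lower the threshold, but it stays far above the worst-case value $1/\sqrt{k-g+1}$. For $b=O(k)$ and $s=O(k^{2/3})$, we have not determined the sharp threshold for $\Phi^*$.

\end{document}
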